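\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{Bounding Treatment Effects Optimally\\ without a Reference Propensity Score}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Lee and Weidner bound the average treatment effect under unconfoundedness when covariate cells are small and overlap may fail. Their bounds require a guess of the propensity score, and they leave the construction of optimal bounds open. We give a confidence interval that needs no guess and is valid in finite samples for all propensity scores. With cells of equal size, it is optimal up to a constant factor at every distribution of the propensity score. The comparison is with all valid intervals designed for that distribution, judged at their least favorable outcomes, and given cells that are smaller by an arbitrarily small fixed fraction. The constant does not depend on the number of cells, their size, or the degree of overlap. Without the reduction in cell size the factor is at most polylogarithmic. The optimal length is governed by the number of cells without overlap that the data cannot rule out. For random cell sizes and binary outcomes, we also match competitors who know the distribution of the outcomes.
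\end{abstract}

\section{Introduction}

Unconfoundedness becomes more credible as covariates are added. Adding covariates also leaves fewer units with any given covariate value, and it pushes propensity scores towards zero and one (D'Amour et al., 2021). Weak overlap slows down estimation (Khan and Tamer, 2010). The usual responses are to drop the units with extreme scores (Crump et al., 2009) or to bound their contribution (Susmann, McClean and D\'iaz, 2025). Both need a good estimate of the propensity score, which small cells do not provide.

Lee and Weidner (2021) showed that one can still improve on the bounds of Manski (1990) by pooling the treatment indicators within a cell. The researcher chooses an order and a reference propensity score. The bounds are valid for any choice. They are optimal within a polynomial family when the true score is near the reference score, and they can be wider than Manski's when it is not. Lee and Weidner leave two questions open: how to choose the reference score from the data, and how to construct bounds that are optimal in a less restricted sense.

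We take the competitor to be a statistician who is told the distribution of the propensity score across cells. She may use any procedure, provided that it stays valid if what she was told is false. We ask whether a single procedure, which is told nothing, can match her at every distribution.

The paper has two main results. The first concerns $m$ cells of $q$ units each and arbitrary bounded outcomes. We construct a confidence interval from four convex programs and show that it is valid in finite samples. For every $\epsilon\in(0,1)$, its expected length is at most $C/\epsilon^2$ times what the competitor can guarantee with $\lceil(1-\epsilon)q\rceil$ units per cell, where $C$ depends only on the confidence level. If she keeps all $q$ units, the factor is at most a constant times $\min\{q^2,\log^{13}(2mq)\}$. The proof also shows what determines the optimal length. Apart from outcome noise, it is the largest share of cells without overlap that is statistically compatible with the treatment data.

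The second result concerns Poisson cell sizes with bounded means, where most units may be alone in their cell. For binary outcomes, we match a competitor who knows the entire distribution of cell sizes, propensity scores and outcome means, and who has a fraction $1-\epsilon$ of our sample. The loss is a constant factor and a term of parametric order.

The sharpest results we know for many discrete covariates are minimax results under strict overlap. Zeng et al.\ (2024) prove a lower bound of order $n^{-1}+m^2/(n\log n)^2$ on the mean squared error with $n$ units and $m$ cells, and Tan and Syrgkanis (2026) attain it. These describe the hardest population in a class. Our guarantees hold at each population separately and do not assume overlap. Armstrong and Koles\'ar (2021) obtain optimal intervals from a Lipschitz condition on the outcome regression, conditionally on the treatments. We impose no smoothness and average over the treatments.

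Several of our ingredients are known. Benchmarks defined one distribution at a time appear in Cai, Low and Xia (2013). Valiant and Valiant (2017) study optimality at each distribution up to constants in the sample size. Our lower bounds are two-point arguments in Hellinger distance, as in Donoho and Liu (1991). Our intervals project a confidence set for a mixture distribution, as in Mao and Lindsay (2007) and Ignatiadis and Wager (2022). Such projections are usually conservative, because they protect against errors in every direction at once. Our main new step, Lemma~\ref{lem:local}, shows that in this problem a bounded effective number of directions is enough.

Section~\ref{sec:setup} defines the model and the benchmark. Section~\ref{sec:idea} explains the idea, starting from pairs. Section~\ref{sec:main} gives the interval and its optimality, and Section~\ref{sec:random} treats random cell sizes. The appendices contain the proofs.

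\section{Setup}\label{sec:setup}

There are $m$ covariate values $x=1,\ldots,m$, called cells. Until Section~\ref{sec:random} each cell contains $q$ units, so the sample size is $n=mq$. For unit $i$ we observe its cell, its treatment $D_i\in\{0,1\}$ and its outcome $Y_i=Y_i(D_i)$.

\begin{assumption}\label{ass:main}
Given the cell memberships:
\begin{itemize}
\item[(i)] $[Y_i(0),Y_i(1)]$ is independent of $D_i$.
\item[(ii)] $Y_i(0),Y_i(1)\in[0,1]$.
\item[(iii)] The vectors $[D_i,Y_i(0),Y_i(1)]$ are independent across units and identically distributed within each cell.
\end{itemize}
\end{assumption}

This is the model of Lee and Weidner (2021), with outcomes rescaled. Let $p_x\in[0,1]$ be the propensity score of cell $x$, and let $\mu_x(d)$ be the mean of $Y_i(d)$ in that cell. The target is
\[
\mathrm{ATE}=\frac1m\sum_{x=1}^m[\mu_x(1)-\mu_x(0)].
\]
Fix $\alpha\in(0,1/2)$. An interval is \emph{valid} if it covers the ATE with probability at least $1-\alpha$ under every distribution satisfying Assumption~\ref{ass:main}. Propensity scores equal to zero or one are allowed. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha$ and may change between occurrences.

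\subsection{Manski bounds and limited pooling}

Let $n_d(x)$ be the number of units in cell $x$ with $D_i=d$, and let $\overline Y_x(d)$ be their average outcome when $n_d(x)\ge1$. We describe the treated arm; the control arm is symmetric. Write
\[
b_{q,j}(p)=\binom qjp^j(1-p)^{q-j},\qquad F_j=\#\{x:n_1(x)=j\},\qquad j=0,\ldots,q.
\]
Take any numbers $r_0,\ldots,r_q$ such that
\begin{equation}\label{eq:r}
r_0=1,\qquad r(p):=\sum_{j=0}^qr_j\,b_{q,j}(p)\ge0\quad\text{for all }p\in[0,1].
\end{equation}
Then $[1-r_{n_1(x)}]\overline Y_x(1)$ has mean $[1-r(p_x)]\mu_x(1)$, so in expectation it is a lower bound on $\mu_x(1)$. Adding $r_{n_1(x)}$ gives an upper bound. After averaging over cells, the width is $m^{-1}\sum_jr_jF_j$.

Manski bounds have $r(p)=1-p$. The bounds of Lee and Weidner with order $Q\le q$ and reference score $p_*$ have $r(p)=(1-p/p_*)^Q$ for even $Q$, and $r(p)=(1-p)(1-p/p_*)^{Q-1}$ for odd $Q$.

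\subsection{A benchmark for optimality}

\begin{definition}
For a probability distribution $G$ on $[0,1]$, let
\[
\LL_q(G)=\inf_{I\text{ valid}}\ \sup_{\text{outcome laws}}\ \E|I|,
\]
where $p_1,\ldots,p_m$ are drawn independently from $G$, each cell has $q$ units, and $|I|$ is the length of $I$. The outcome laws may depend on $(p_1,\ldots,p_m)$ in any way.
\end{definition}

The infimum is taken separately for each $G$. It includes intersection bounds, intervals that are nonlinear in the outcomes, and randomized intervals. The distribution $G$ is used only to evaluate length; validity is still required for every fixed list of propensity scores. Like the width of the bounds above, the benchmark depends only on the propensity scores.

\section{Main idea for bounds on $\E[Y_i(1)]$}\label{sec:idea}

Cells with a treated unit provide unbiased estimates of $\mu_x(1)$. The difficulty lies in the remaining cells. Define
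\[
A_0=\sum_{x:\,n_1(x)=0}\mu_x(1),\qquad
A_j=\sum_{x:\,n_1(x)=j}\overline Y_x(1)\quad(j\ge1),\qquad B_j=F_j-A_j.
\]
We observe everything here except the split of $F_0$ into $A_0$ and $B_0$.

Suppose first that $q=2$, and put $y=(1-p_*)/p_*$. The second-order lower bound of Lee and Weidner on $\sum_x\mu_x(1)$ equals
\[
A_1+A_2+(yA_1-y^2A_2).
\]
Maximizing over the reference score turns the bracket into $A_1^2/(4A_2)$. This is the binomial form of Chao's (1984) lower bound on the number of unseen species. The unseen species here are the cells without treated units.

For general $q$ and a finite nonnegative measure $H$ on $[0,1]$, let $f_q(H)$ be the vector with entries $f_{q,j}(H)=\int b_{q,j}\,dH$. The mean of $(A_0,\ldots,A_q)$ is $f_q(H)$ for the measure with mass $\mu_x(1)$ at each $p_x$. We can therefore bound $A_0$ by the smallest value that brings $(A_0,\ldots,A_q)$ close to some $f_q(H)$. Moment bounds of this kind go back to Harris (1959).

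Everything depends on how closeness is measured. For nonnegative vectors let
\[
\dist(a,b)=\sum_j\big(\sqrt{a_j}-\sqrt{b_j}\big)^2,\qquad
\dist_w(a,b)=\sum_jw_j\big(\sqrt{a_j}-\sqrt{b_j}\big)^2,
\]
where $w_j=1/[(j+1)(j+2)]$. The first distance determines which alternatives the competitor can rule out. But its sampling error accumulates over all $q+1$ entries. The second has sampling error of order one, because the weights sum to less than one. Its drawback is that it pays little attention to large $j$, so it accepts many measures that the competitor would reject.

The next lemma shows that this drawback is harmless. From any accepted measure we can build another one that the competitor finds hard to reject and that has the same mass at $p=0$.

\begin{lemma}\label{lem:local}
Let $H_0$ and $H$ be finite measures on $[0,1]$, where $H_0$ has total mass $m$, and put $R=\dist_w(f_q(H_0),f_q(H))$.
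\begin{itemize}
\item[(i)] For each $s\in\{0,\ldots,q-1\}$ there is a finite measure $H^*$ with $H^*(\{0\})=H(\{0\})$ and
\[
\dist\big(f_{q-s}(H_0),f_{q-s}(H^*)\big)\le2\Big(\frac{q+1}{s+1}\Big)^2R .
\]
\item[(ii)] There is a finite measure $H^*$ with $H^*(\{0\})=H(\{0\})$ and
\[
\dist\big(f_q(H_0),f_q(H^*)\big)\le C\log^{13}(2n)\,(1+R).
\]
\end{itemize}
\end{lemma}

To see why part (i) holds, set $s$ units aside in every cell, and replace $H_0$ by $H$ only among the cells in which none of these units is treated. Cells with $p=0$ always qualify. A cell with $j$ treated units qualifies with probability at most $(1-s/q)^j$, whatever its propensity score. The discrepancies at large $j$, which $\dist_w$ overlooks, are thus damped geometrically. Part (ii) uses a smooth cutoff in $p$ instead, and sets no units aside.

\section{Optimal confidence intervals for the ATE}\label{sec:main}

\subsection{Construction of the interval}

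Let $\rho=8/\alpha$. For $a\in[0,\infty)^q$ define
\begin{equation}\label{eq:ell}
\ell(a)=\min\big\{a_0\ge0:\ \dist_w\big((a_0,a),f_q(H)\big)\le\rho\text{ for some finite measure }H\big\},
\end{equation}
with $\min\emptyset=\infty$. The vectors $f_q(H)$ form a closed convex cone, which is described by two positive semidefinite Hankel matrices (Karlin and Studden, 1966). So \eqref{eq:ell} is a convex program in $q+2$ variables with a compact feasible set.

Put $\ell_A=\ell(A_1,\ldots,A_q)$ and $\ell_B=\ell(B_1,\ldots,B_q)$. If $\ell_A+\ell_B>F_0$, reset both to $F_0/2$. The bounds on $\sum_x\mu_x(1)$ are
\[
\widehat L(1)=\sum_{j\ge1}A_j+\ell_A,\qquad \widehat U(1)=\sum_{j\ge1}A_j+F_0-\ell_B .
\]
Define $\widehat L(0)$ and $\widehat U(0)$ in the same way from the control units. Let $S^2$ be the sum of $1/n_d(x)$ over all pairs $(x,d)$ with $n_d(x)\ge1$. Our interval is
\[
\CI=\frac1m\Big[\widehat L(1)-\widehat U(0)-\frac S{\sqrt{2\alpha}},\ \ \widehat U(1)-\widehat L(0)+\frac S{\sqrt{2\alpha}}\Big].
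\]
It is never empty, and it involves neither an order nor a reference score.

\subsection{Validity and optimality}

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass:main} hold, with any $m,q\ge1$.
\begin{itemize}
\item[(i)] The interval $\CI$ is valid.
\end{itemize}
Let $G$ be any distribution on $[0,1]$. Suppose that $p_1,\ldots,p_m$ are independent draws from $G$, or that they are fixed and have empirical distribution $G$. Then, for all outcome laws:
\begin{itemize}
\item[(ii)] For every $s\in\{0,\ldots,q-1\}$,
\[
\E|\CI|\le C\Big(\frac{q+1}{s+1}\Big)^2\LL_{q-s}(G).
\]
\item[(iii)] $\E|\CI|\le C\log^{13}(2n)\,\LL_q(G)$.
\end{itemize}
The constant $C$ depends only on $\alpha$.
\end{theorem}

The interval does not depend on $s$. The choice $s=\lfloor\epsilon q\rfloor$ gives the factor $C/\epsilon^2$ stated in the introduction. The choice $s=0$ gives optimality up to a constant, against a competitor with the same data, whenever the cell size is bounded.

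The theorem follows from a description of the benchmark itself. Define
\begin{align*}
\Omega_q(G)&=\sup\big\{H(\{0,1\}):\ \dist(f_q(mG),f_q(H))\le1\big\},\\
\sigma_q^2&=\sum_{x=1}^mv_q(p_x),\qquad v_q(p)=\min\Big\{1,\frac1{q\min(p,1-p)}\Big\}.
\end{align*}
Thus $\Omega_q(G)$ is the largest number of cells without overlap in a population whose treatment data resemble those from $G$. The term $\sigma_q$ measures outcome noise. We write $\E_G\,\sigma_q$ for its mean under independent draws from $G$.

\begin{proposition}\label{prop:char}
There is a constant $C_0$, depending only on $\alpha$, such that
\[
M_q(G):=\frac1m\Big\{\big[\Omega_q(G)-C_0\big]_++\E_G\,\sigma_q\Big\}
\]
has the following properties.
\begin{itemize}
\item[(i)] $\LL_q(G)\ge c\,M_q(G)$.
\item[(ii)] Parts (ii) and (iii) of Theorem~\ref{th:main} hold with $M$ in place of $\LL$.
\end{itemize}
\end{proposition}

Inference on the ATE is therefore as hard as certifying overlap, up to outcome noise and the stated factors. The unknown propensity scores of the individual cells carry no further cost.

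\subsection{Comparison with limited pooling bounds}

For $d\in\{0,1\}$, let $\omega_d(G)$ be the largest mass at $p=d$ among all distributions with the same first $q$ moments as $G$. This is a classical quantity in the moment problem (Karlin and Studden, 1966). Related moment bounds are used for panel logit models by Davezies, D'Haultf{\oe}uille and Laage (2021) and Dobronyi, Gu and Kim (2021).

\begin{proposition}\label{prop:compare}~
\begin{itemize}
\item[(i)] If $\widehat U(1)>\widehat L(1)$, then simultaneously for all $r$ satisfying \eqref{eq:r},
\[
\widehat U(1)-\widehat L(1)\le\sum_jr_jF_j+\Big(8\rho\sum_j\frac{r_j^2F_j}{w_j}\Big)^{1/2}+2\rho\max_j\frac{|r_j|}{w_j}.
\]
\item[(ii)] Fix $q$ and $G$, and draw the propensity scores independently from $G$. As $m\to\infty$,
\[
\limsup\E|\CI|\le\omega_0(G)+\omega_1(G)\le\frac{\liminf\LL_q(G)}{1-2\alpha}.
\]
\end{itemize}
\end{proposition}

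For fixed $q$, part (i) shows that our width exceeds that of any limited pooling bound with a common reference score by at most $O(m^{-1/2})$. It can also be much smaller, as two examples show.

First, let $G$ be supported on $k\le q/2$ unknown points $\pi_1,\ldots,\pi_k$ in $(0,1)$. Taking $r(p)=\prod_l(1-p/\pi_l)^2$, and its analog for the controls, gives $\E|\CI|=O(m^{-1/2})$. For $k\ge2$, no common reference score makes the bounds of Lee and Weidner shrink to a point.

Second, let $G$ be uniform and let $q$ be even. Let $r$ be the square of the Legendre reproducing kernel of degree $q/2$ at zero, scaled so that $r(0)=1$. Then $\omega_0(G)\le\int r\,dG=(q/2+1)^{-2}$. By contrast, every order and common reference score gives $\int r\,dG\ge1/(8q)$. To check this, integrate over $[0,1/4]$ when $p_*\ge1/4$, and over $[1/2,1]$ otherwise.

\begin{remark}
The competitor cannot also be told which cell has which score. With that information, under overlap and for $q\ge2$, the bounds of Lee and Weidner have expected width zero. Proposition~\ref{prop:compare}(ii) shows that no single valid interval can shrink in this way when $\omega_0(G)>0$.
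\end{remark}

\begin{remark}
If there are $J$ different cell sizes, we can apply the construction to each size with $\alpha/J$ in place of $\alpha$, and average the endpoints with the sample shares as weights. The result is valid conditionally on the covariates. Theorem~\ref{th:main} applies to each group separately, with a constant that then depends on $J$.
\end{remark}

\begin{remark}
We do not know whether the logarithmic factor in Theorem~\ref{th:main}(iii) is needed. We have not optimized its exponent or the radius $\rho$, and we have not studied the interval numerically.
\end{remark}

\section{Random cell sizes}\label{sec:random}

When units are sampled from a large population, cell sizes vary and many cells are singletons. Conditionally on the covariates, a singleton supports only Manski bounds. If coverage is averaged over the cell sizes as well, the larger cells become informative about the singletons.

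\begin{assumption}\label{ass:random}
There is an unknown finite number of cells. Their sizes $n(x)$ are independent Poisson variables with unknown means $\lambda_x\le\overline\lambda$, where $\overline\lambda>0$ is known. Empty cells are not observed, and cell labels carry no information. Given the sizes, Assumption~\ref{ass:main} holds with binary outcomes.
\end{assumption}

The sample size $n=\sum_xn(x)$ is observed, so we may work with the total effect
\[
\Theta=n\cdot\mathrm{ATE}=\sum_xn(x)[\mu_x(1)-\mu_x(0)].
\]
The \emph{type} of a cell is $(\lambda,p,\mu(0),\mu(1))\in[0,\overline\lambda]\times[0,1]^3$. An interval is now called valid if it covers $\Theta$ with probability at least $1-\alpha$ for every fixed list of types.

A cell is summarized by the vector $K\in\mathbb N_0^4$ of its counts of the four values of $(D,Y)$. These counts are independent Poisson variables, and we write $t$ for their vector of means. Let $\pi_K(t)$ be the probability of $K$, and let $|K|$ be the sum of its entries. For $K\ne0$, let $F_K$ be the number of cells with counts $K$. For a finite measure $H$ on types, put
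\[
f_K(H)=\int\pi_K(t)\,dH,\qquad \theta(H)=\int\lambda[\mu(1)-\mu(0)]\,dH,\qquad N(H)=\int\lambda\,dH .
\]
Distances now run over $K\ne0$, with weights $w_K=(1+|K|)^{-5}$. Let $\CI^{\rm P}$ be the smallest closed interval that contains
\[
\theta(H)\pm\sqrt{2N(H)/\alpha}\quad\text{for every }H\text{ with }\dist_w(F,f(H))\le2/\alpha .
\]
If there is no such $H$, set $\CI^{\rm P}=\{0\}$.

To evaluate length, let the types form a Poisson process with finite mean measure $G$. The expected sample size is then $\overline n=N(G)$. Let $\LL^{\rm P}_{1-\epsilon}(G)$ be the infimum of the expected length at $G$ over valid intervals when each unit is retained with probability $1-\epsilon$, the target being the total effect among the retained units. There is no supremum over outcome laws here, since $G$ specifies them.

\begin{theorem}\label{th:random}
Let Assumption~\ref{ass:random} hold.
\begin{itemize}
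\item[(i)] The interval $\CI^{\rm P}$ is valid.
\item[(ii)] For every $\epsilon\in(0,1/2]$ and every $G$ with $\overline n\ge1$,
\[
\E|\CI^{\rm P}|\le C\big[\LL^{\rm P}_{1-\epsilon}(G)+\sqrt{\overline n}\,\big],
\]
where $C$ depends only on $\alpha$, $\epsilon$ and $\overline\lambda$.
\item[(iii)] Let $G=mG_0$, where $G_0$ is a fixed distribution under which $\lambda>0$ and $0<p<1$ almost surely. Then $|\CI^{\rm P}|/n\to0$ in probability as $m\to\infty$.
\end{itemize}
\end{theorem}

On the scale of the ATE, the last term in (ii) is $\overline n^{-1/2}$. Part (ii) places no restriction on overlap or on the number of cells, which may far exceed the sample size. If any feature of a population permits a short valid interval, then $\CI^{\rm P}$ is comparably short at a slightly larger sample size. Part (iii) shows that the interval shrinks to a point whenever overlap happens to hold, although expected cell sizes are bounded and validity does not rely on overlap.

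The proof of (ii) uses the fact that discarding units smooths the counts. This resembles the parametric convergence of smoothed empirical measures in Goldfeld et al.\ (2020).

\appendix
\section*{Appendix}

\section{Proofs for Section~\ref{sec:idea}}

We use the following facts throughout. The function $h(a,b)=(\sqrt a-\sqrt b)^2$ is jointly convex and homogeneous of degree one. Hence $\dist$ and $\dist_w$ are jointly convex and subadditive:
\[
\dist(a+a',b+b')\le\dist(a,b)+\dist(a',b').
\]
Their square roots are metrics. Also,
\begin{equation}\label{eq:tri}
\frac{(a-b)^2}{2(a+b)}\le h(a,b)\le\frac{(a-b)^2}{a+b},
\end{equation}
with the convention $0/0=0$.

\begin{proof}[\bf Proof of Lemma~\ref{lem:local}]
\underline{\# Part (i):}
Let $dH^*=[1-(1-p)^s]\,dH_0+(1-p)^s\,dH$. This is a nonnegative measure with the same mass at zero as $H$. For $j\le q-s$,
\[
(1-p)^s\,b_{q-s,j}(p)=e_j\,b_{q,j}(p),\qquad
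e_j=\binom{q-s}j\Big/\binom qj=\binom{q-j}s\Big/\binom qs .
\]
So, for the same numbers $u_j\ge0$,
\[
f_{q-s,j}(H_0)=u_j+e_jf_{q,j}(H_0),\qquad f_{q-s,j}(H^*)=u_j+e_jf_{q,j}(H).
\]
By subadditivity, the distance between these vectors is at most $R\max_je_j/w_j$. Since $e_j$ is nonincreasing,
\[
\frac{e_j}{w_j}\le2\sum_{i=0}^{q-s}(i+1)e_i=2\binom{q+2}{s+2}\Big/\binom qs\le2\Big(\frac{q+1}{s+1}\Big)^2 .
\]

\medskip
\underline{\# Part (ii):}
All constants in this part are absolute. Put
\[
L=20+\lceil5\log_2n\rceil,\qquad W=17L^2,\qquad T=C_1L^5,
\]
where $C_1$ is a large integer. If $q\le100T$, the claim follows from part (i) with $s=0$. Assume $q>100T$, and write $b_j=b_{q,j}$. Let $u=p/(1-p)$ and $u_j=j/(q-j)$, and define
\[
\chi(p)=\exp\{-(u/u_T)^L\},\qquad dH^*=(1-\chi)\,dH_0+\chi\,dH,
\]
with $\chi(1)=0$. Then $H^*$ is nonnegative and has the required mass at zero.

We will construct real coefficients $c_{ji}$, for $0\le j\le q$ and $|i|\le W$, such that $\sum_ic_{ji}^2\le C$, such that $c_{ji}=0$ unless $0\le j+i\le5T$, and such that for all $p$,
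\begin{align}
\Big|\chi(p)b_j(p)-\sum_ic_{ji}\,b_{j+i}(p)\Big|&\le CW2^{-L},\label{eq:rep}\\
b_{j+i}(p)&\le Cb_j(p)+2^{-L}\quad\text{whenever }c_{ji}\ne0.\label{eq:slow}
\end{align}
We use the Chernoff bound $b_j(p)\le\exp\{-(qp-j)^2/[2\max(qp,j)]\}$.

\smallskip
\emph{Step 1: small and large $j$.}
Let $j<T/4$. If $qp\le T/2$, then $1-\chi\le2^{-L}$. Otherwise $b_j\le e^{-T/16}$. So we may take $c_{j0}=1$ and all other coefficients zero.

Let $j>4T$. If $qp\ge2T$, then $\chi\le\exp(-2^L)$. Otherwise $b_j\le e^{-T/2}$. So we may take all coefficients zero.

\smallskip
\emph{Step 2: an approximating polynomial.}
Fix $T/4\le j\le4T$, and let $g(z)=\exp\{-(zu_j/u_T)^L\}$. On the complex disc $|z-1|\le1/L$ we have $|\arg z|\le\pi/(2L)$, so $|g|\le1$ there. Let $P$ be the Taylor polynomial of $g$ at $1$ of degree $L-1$. By Cauchy's estimates its $l$th coefficient is at most $L^l$ in modulus. Therefore
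\[
|P(z)|\le2\max\{1,2L|z-1|\}^L\ \text{ for all }z,\qquad |P(z)-g(z)|\le2^{-L}\ \text{ for }|z-1|\le1/W .
\]
Next define
\[
k(z)=\frac1{(8L)^2}\sum_{i,i'=0}^{8L-1}z^{i-i'},\qquad
\Phi(z)=\sum_{l=L}^{2L}\binom{2L}lk(z)^l[1-k(z)]^{2L-l}.
\]
On the unit circle, $0\le k\le\min\{1,(4L|z-1|)^{-2}\}$. There $\Phi$ is a binomial tail probability, so $0\le\Phi\le\min\{1,(4k)^L\}$. Hence $|P\Phi|\le2$ on the unit circle.

For real $z$ with $|z-1|\le1/W$ we have $|1-k|\le1/L\le1/20$. Then $|1-\Phi|\le4^L2^L20^{-L}\le2^{-L}$. It follows that $P\Phi=\sum_{|i|\le W}a_iz^i$ has real coefficients, with $\sum_ia_i^2\le4$ by Parseval's identity, and
\begin{equation}\label{eq:laurent}
\Big|\sum_ia_iz^i-g(z)\Big|\le3\cdot2^{-L}\quad\text{for real }z\text{ with }|z-1|\le1/W.
\end{equation}

\smallskip
\emph{Step 3: the coefficients for $T/4\le j\le4T$.}
With $z=u/u_j$ we have $\chi(p)=g(z)$ and
\[
b_{j+i}(p)=\beta_iz^ib_j(p),\qquad \beta_i=u_j^i\binom q{j+i}\Big/\binom qj .
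\]
For $|i|\le W$, consecutive values of $\beta_i$ have ratio $1+O(W/T)$. So $|\log\beta_i|\le CW^2/T\le1$ when $C_1$ is large. Set $c_{ji}=a_i/\beta_i$.

If $|qp-j|\le10\sqrt{LT}$, then $|z-1|\le C\sqrt{L/T}\le1/W$, again for large $C_1$. In this case \eqref{eq:rep} follows from \eqref{eq:laurent}, and \eqref{eq:slow} holds because $z^i\le C$. For all other $p$, the Chernoff bound and $W\le\sqrt T$ give $b_{j+i}(p)\le2^{-L}$ for every $|i|\le W$. Both \eqref{eq:rep} and \eqref{eq:slow} follow in this case too.

\smallskip
\emph{Step 4: the distance.}
For $f\ge0$ let $\psi_f(y)=y^2/(f+|y|)$. This function is even and convex. It satisfies $\psi_f(y)\le|y|$, and $\psi_f(ty)\le t^2\psi_f(y)$ for $t\ge1$. In particular, $\psi_f(y+y')\le2\psi_f(y)+2|y'|$. By \eqref{eq:tri},
\[
\psi_f(a-f)/4\le h(f,a)\le2\psi_f(a-f)\quad\text{for }a\ge0 .
\]
Finally, $f'\le Cf+\eta$ implies $\psi_f(y)\le C\psi_{f'}(y)+\eta$, as one sees by treating $|y|\le\eta$ and $|y|>\eta$ separately.

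Write $f_j=f_{q,j}(H_0)$, $\Delta_j=f_{q,j}(H)-f_j$ and $\Delta^*_j=f_{q,j}(H^*)-f_j$. Let $V$ be the total mass of $H_0+H$. Then $V\le3m+2(q+2)^2R\le Cn^2(1+R)$. Integrating \eqref{eq:rep} and \eqref{eq:slow} gives
\[
\Big|\Delta_j^*-\sum_ic_{ji}\Delta_{j+i}\Big|\le CW2^{-L}V,\qquad f_{j+i}\le Cf_j+m2^{-L}\ \text{ if }c_{ji}\ne0 .
\]
We have $\sum_i|c_{ji}|\le C\sqrt W$ and $|c_{ji}|\le C$. The properties of $\psi$ therefore yield
\[
\psi_{f_j}(\Delta_j^*)\le C\sqrt W\sum_{i:\,c_{ji}\ne0}\psi_{f_{j+i}}(\Delta_{j+i})+CW^{3/2}2^{-L}V .
\]
Now sum over $j$. Each index $j+i$ is at most $5T$ and appears at most $2W+1$ times. Thus
\[
\dist(f_q(H_0),f_q(H^*))\le CW^{3/2}(5T+2)^2R+CqW^{3/2}2^{-L}V\le CL^{13}(1+R),
\]
where we used $W^{3/2}\le q\le n$ and $2^{-L}\le n^{-5}$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

We begin with two intermediate lemmas.

\begin{lemma}\label{lem:noise}
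Let $X_j\ge0$ be random variables with $\operatorname{Var}(X_j)\le\E X_j$. If $\sum_jw_j\le1$, then $\E\dist_w(X,\E X)\le1$. The variance condition holds for Poisson variables and for sums of independent $[0,1]$-valued variables.
\end{lemma}

\begin{proof}
By \eqref{eq:tri}, $\E h(X_j,\E X_j)\le\operatorname{Var}(X_j)/\E X_j\le1$. The variance of a $[0,1]$-valued variable is at most its mean.
\end{proof}

\begin{lemma}\label{lem:width}
Let $\delta=\widehat U(1)-\widehat L(1)$, so that $0\le\delta\le F_0$. If $\delta>0$, there is a finite measure $H$ with $H(\{0\})\ge\delta$ and $\dist_w(F,f_q(H))\le2\rho$.
\end{lemma}

\begin{proof}
If $\delta>0$, no reset took place. Let $H_A$ and $H_B$ attain the two minima in \eqref{eq:ell}. Let $H$ be $H_A+H_B$ plus an atom of size $\delta$ at zero. We have
\[
F=(\ell_A,A_1,\ldots,A_q)+(\ell_B,B_1,\ldots,B_q)+(\delta,0,\ldots,0),
\]
and the last vector is $f_q$ of the atom. Subadditivity gives the result.
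\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:main}]
Fix the propensity scores and outcome laws. Conditionally on all treatments, the averages $\overline Y_x(d)$ are independent, with means $\mu_x(d)$ and variances at most $1/[4n_d(x)]$. Hence $\E A_j=\sum_x\mu_x(1)b_{q,j}(p_x)$ for every $j\ge0$. The same formula holds for $B_j$ with $1-\mu_x(1)$ in place of $\mu_x(1)$. Both mean vectors thus have the form $f_q(H)$.

By Lemma~\ref{lem:noise} and Markov's inequality, each of the events $\dist_w(A,\E A)>\rho$ and $\dist_w(B,\E B)>\rho$ has probability at most $\alpha/8$. Outside them, $\ell_A\le A_0$ and $\ell_B\le B_0$, so no reset occurs and
\[
\widehat L(1)\le\sum_x\mu_x(1)+\sum_{x:\,n_1(x)\ge1}[\overline Y_x(1)-\mu_x(1)]\le\widehat U(1).
\]
The same holds for the control arm. The difference between the two error sums has conditional mean zero and conditional variance at most $S^2/4$. By Chebyshev's inequality it exceeds $S/\sqrt{2\alpha}$ in absolute value with probability at most $\alpha/2$. The five exceptional probabilities sum to $\alpha$, which proves part (i).

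Parts (ii) and (iii) follow from Proposition~\ref{prop:char}, whose part (i) is applied with cell sizes $q-s$ and $q$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:char}]
Put $\gamma=1-2\alpha$, and let $I$ be any valid interval.

\medskip
\underline{\# Part (i), outcome noise:}
Condition on the propensity scores, and let all potential outcomes be Bernoulli$(1/2)$, so that the ATE is zero. Construct an alternative as follows. In each cell, shift the mean of the less likely arm by $\gamma v_q(p_x)/(4\sigma_q)$, in the direction that raises the treatment effect. The shift is at most $1/4$, because $v_q(p_x)\le\min\{1,\sigma_q^2\}\le\sigma_q$. The ATE becomes $\gamma\sigma_q/(4m)$.

The Kullback--Leibler divergence of Bernoulli$(1/2+y)$ from Bernoulli$(1/2)$ is at most $4y^2$. So the divergence between the two laws of the data is at most
\[
\sum_xq\min(p_x,1-p_x)\,\frac{\gamma^2v_q(p_x)^2}{4\sigma_q^2}\le\frac{\gamma^2}4 .
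\]
By Pinsker's inequality, their total variation distance is at most $\gamma/2$. Under the first law, $I$ therefore contains both values of the ATE with probability at least $\gamma/2$. Averaging over the propensity scores gives $m\LL_q(G)\ge c\,\E_G\,\sigma_q$.

\medskip
\underline{\# Part (i), cells without overlap:}
Suppose that $\Omega:=\Omega_q(G)>C_0$. Choose $H$ with $\dist(f_q(mG),f_q(H))\le1$ and $H(\{0,1\})\ge2\Omega/3$. By symmetry between the arms, assume $H(\{0\})\ge\Omega/3$.

Put $t_0=(\gamma/8)^2$ and $H_1=(1-t_0)mG+t_0H$. By convexity, $\dist(f_q(mG),f_q(H_1))\le t_0$. Let $m_1$ be the total mass of $H_1$. Subadditivity gives $(\sqrt{m_1}-\sqrt m)^2\le t_0$, so $m_1\le4m$. For the distribution $G'=H_1/m_1$, the triangle inequality yields
\[
m\,\dist(f_q(G),f_q(G'))\le4t_0,\qquad \nu:=mG'(\{0\})\ge t_0\Omega/12 .
\]

Now compare two models. In the first, the scores are drawn from $G$ and all potential outcomes are zero. In the second, the scores are drawn from $G'$, we set $Y_i(1)=1$ in the cells with $p_x=0$, and all other potential outcomes are zero.

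Every observed outcome is zero in both models. Given the counts $n_1(x)$, the treatment patterns have the same law in both. The counts are independent across cells, with laws $f_q(G)$ and $f_q(G')$. Squared Hellinger distance is subadditive over independent coordinates, so the total variation distance between the models is at most $2\sqrt{t_0}=\gamma/4$.

In the first model the ATE is zero. In the second, $m\cdot\mathrm{ATE}$ is binomial with mean $\nu$, and it is at least $\nu/2$ with probability at least $1-4/\nu$. Choose $C_0$ large enough that $4/\nu\le\gamma/4$. Under the first model, $I$ then contains zero and a point of size at least $\nu/(2m)$, with probability at least $\gamma/2$. Hence $m\LL_q(G)\ge c\,\Omega$. The two lower bounds together prove part (i).

\medskip
\underline{\# Part (ii):}
Let $(q',\kappa)$ be either $\big(q-s,\,[(q+1)/(s+1)]^2\big)$ or $\big(q,\,\log^{13}(2n)\big)$. Put $Z=\dist_w(F,f_q(mG))$. Under both sampling schemes the counts $n_1(x)$ are independent and $\E F=f_q(mG)$. So $\E Z\le1$ by Lemma~\ref{lem:noise}.

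Suppose that $\delta=\widehat U(1)-\widehat L(1)$ is positive. The measure $H$ of Lemma~\ref{lem:width} satisfies $\dist_w(f_q(mG),f_q(H))\le4\rho+2Z$. By Lemma~\ref{lem:local} there is a measure $H^*$ with
\[
H^*(\{0\})\ge\delta,\qquad \dist(f_{q'}(mG),f_{q'}(H^*))\le t:=C\kappa(1+Z),
\]
where we may assume $t\ge1$. By convexity, $(1-1/t)mG+H^*/t$ is feasible in the definition of $\Omega_{q'}(G)$. In every sample, therefore,
\begin{equation}\label{eq:delta}
\delta\le C\kappa\,(1+Z)\,\Omega_{q'}(G)\,\one\{F_0\ge1\}.
\end{equation}
If $\Omega_{q'}(G)\ge2C_0$, this gives $\E\delta\le C\kappa\,mM_{q'}(G)$.

Suppose instead that $\Omega_{q'}(G)<2C_0$. Changing one count $n_1(x)$ changes $\sqrt Z$ by at most $\sqrt2$. By independence, $\E[Z\mid n_1(x)=0]\le2\E Z+4\le6$. A union bound over cells, together with $\E(1+Z)\le2$, gives
\[
\E\big[(1+Z)\one\{F_0\ge1\}\big]\le7\min\{1,\E F_0\}\le14\Pr(F_0\ge1).
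\]
Since $(1-p)^q\le v_q(p)$, the probability of $F_0\ge1$ given the scores is at most $\min\{1,\sigma_q^2\}\le\sigma_q$. So \eqref{eq:delta} gives $\E\delta\le C\kappa\,\E\sigma_q$. The control arm is symmetric.

For a binomial variable $N$ with parameters $(q,p)$,
\[
\E[N^{-1}\one\{N\ge1\}]\le2\,\E[(N+1)^{-1}]\le2v_q(p).
\]
Thus $\E S\le2\,\E\sigma_q$.

It remains to bound $\E\sigma_q$ by a multiple of $\E_G\,\sigma_{q'}$. We have $\sigma_q\le\sigma_{q'}$, which settles the case of independent draws. For a fixed list, let $V$ be the value of $\sigma_q^2$ computed from $m$ independent draws from its empirical distribution. Then $\E V=\sigma_q^2$ and $\E V^2\le\sigma_q^4+\sum_xv_q(p_x)^2\le2\sigma_q^4$. H\"older's inequality gives
\[
\E\sqrt V\ge(\E V)^{3/2}/(\E V^2)^{1/2}\ge\sigma_q/\sqrt2 .
\]
Adding the two widths and the term in $S$ proves $\E|\CI|\le C\kappa M_{q'}(G)$.
\end{proof}

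\begin{proof}[\bf Proof of Proposition~\ref{prop:compare}]
\underline{\# Part (i):}
Take $H$ from Lemma~\ref{lem:width}, and write $f=f_q(H)$. By \eqref{eq:r}, $\delta\le\int r\,dH=\sum_jr_jf_j$. Substitute
\[
f_j=F_j+2\sqrt{F_j}\,\big(\sqrt{f_j}-\sqrt{F_j}\big)+h(f_j,F_j).
\]
Then apply the Cauchy--Schwarz inequality and $\dist_w(F,f)\le2\rho$.

\medskip
\underline{\# Part (ii):}
Almost surely $F/m\to f_q(G)$. Along any subsequence with $\delta>0$, the measures $H/m$ from Lemma~\ref{lem:width} have bounded mass. Every weak limit $G'$ satisfies $f_q(G')=f_q(G)$, so it is a distribution with the same first $q$ moments as $G$. The mass at zero is upper semicontinuous under weak convergence. Hence $\limsup\delta/m\le\omega_0(G)$. The control arm is symmetric, $\delta/m\le1$, and $S\le\sqrt{2m}$. This proves the first inequality.

For the second, let all potential outcomes be zero under $G$. Take a distribution that attains $\omega_0(G)$, and set $Y_i(1)=1$ where $p_x=0$. This gives exactly the same law of the data, and its ATE converges in probability to $\omega_0(G)$. Likewise there is a model with the same law of the data whose ATE converges to $-\omega_1(G)$. With probability at least $1-2\alpha-o(1)$, a valid interval must reach within $o(1)$ of both limits.
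\end{proof}

\section{Proofs for Section~\ref{sec:random}}

Put $a=1-\epsilon$, and let $f^a_k(H)=\int\pi_k(at)\,dH$ for $k\ne0$.

\begin{lemma}\label{lem:thin}
There is an absolute constant $C$ such that, for all finite measures $G$ and $H$ on types,
\[
\dist(f^a(G),f^a(H))\le C(\overline\lambda+1/\epsilon)^5\,\dist_w(f(G),f(H)).
\]
\end{lemma}

\begin{proof}
Let $P(k\mid K)$ be the probability that counts $K$ become $k$ when each unit is retained with probability $a$. Put $\Delta_K=f_K(H)-f_K(G)$, $g_K=f_K(G+H)$ and $z=1+1/(\epsilon\overline\lambda)$. Then $f^a_k(H)-f^a_k(G)=\sum_KP(k\mid K)\Delta_K$. By the Cauchy--Schwarz inequality, its square is at most
\[
\Big(\sum_KP(k\mid K)\,z^{|k|-|K|}\frac{\Delta_K^2}{g_K}\Big)\Big(\sum_KP(k\mid K)\,z^{|K|-|k|}g_K\Big).
\]
Given the type, the number of discarded units is Poisson with mean $\epsilon\lambda$ and is independent of $k$. The second factor therefore equals
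\[
\int\pi_k(at)\,e^{(z-1)\epsilon\lambda}\,d(G+H)\le e\,f^a_k(G+H).
\]
Divide by $f^a_k(G+H)$, sum over $k$, and use \eqref{eq:tri}. This gives
\[
\dist(f^a(G),f^a(H))\le2e\sum_{K\ne0}\Big(1-\epsilon+\frac\epsilon z\Big)^{|K|}h\big(f_K(G),f_K(H)\big).
\]
Finally, $1-\epsilon+\epsilon/z=1-1/y$ for $y=\overline\lambda+1/\epsilon$, and $(1-1/y)^l(1+l)^5\le Cy^5$ for all $l\ge0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:random}]
\underline{\# Part (i):}
At most $(1+l)^3$ vectors $K$ have $|K|=l$, so $\sum_{K\ne0}w_K\le1$. For a fixed list of types, let $H_0$ place unit mass at each of them. Then $\E F=f(H_0)$. By Lemma~\ref{lem:noise} and Markov's inequality, $H_0$ is accepted with probability at least $1-\alpha/2$. Moreover, $\Theta$ has mean $\theta(H_0)$ and variance at most $N(H_0)$. Chebyshev's inequality completes the argument.

\medskip
\underline{\# Part (ii):}
Constants may now depend on $\alpha$, $\epsilon$ and $\overline\lambda$. Let $R=4/\alpha+2\dist_w(F,f(G))$. The $F_K$ are Poisson with means $f_K(G)$, so $\E R\le C$ by Lemma~\ref{lem:noise}.

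Every accepted $H$ has $\dist_w(f(G),f(H))\le R$. By Lemma~\ref{lem:thin}, $\dist(f^a(G),f^a(H))\le C_2R$ for some constant $C_2\ge1$. Since $\lambda\le C(1-e^{-a\lambda})$ on $[0,\overline\lambda]$, we also have
\begin{equation}\label{eq:mass}
N(H)\le C\sum_{k\ne0}f^a_k(H)\le C(\overline n+R).
\end{equation}

Fix a value of $R$ and a measure $H$ with these properties. Put $\gamma=1-2\alpha$, $\eta=\gamma^2/(16C_2R)$ and $G'=(1-\eta)G+\eta H$. By convexity, $\dist(f^a(G),f^a(G'))\le\gamma^2/16$.

The competitor's data are independent Poisson counts, with means $f^a(G)$ or $f^a(G')$. The Hellinger affinity of the two laws is $\exp\{-\dist(f^a(G),f^a(G'))/2\}$. Their total variation distance is therefore at most $\gamma/4$.

Her target has mean $a\theta(G)$ under $G$ and mean $a\theta(G')$ under $G'$. Its variance is at most the integral of $\lambda+\lambda^2$, which is at most $C\overline n$ in both cases by \eqref{eq:mass}. So in each model the target lies within $C_3\sqrt{\overline n}$ of its mean with probability at least $1-\gamma/8$. Under $G$, any valid interval then has length at least
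\[
a\eta\,|\theta(H)-\theta(G)|-2C_3\sqrt{\overline n}
\]
with probability at least $\gamma/2$. We conclude that every accepted $H$ satisfies
\[
|\theta(H)-\theta(G)|\le CR\big[\LL^{\rm P}_{1-\epsilon}(G)+\sqrt{\overline n}\,\big].
\]
By \eqref{eq:mass}, $|\CI^{\rm P}|$ obeys a bound of the same form. Taking expectations proves the claim.

\medskip
\underline{\# Part (iii):}
The variable $R$ is bounded in probability, and $n/m\to N(G_0)>0$ in probability. By \eqref{eq:mass}, it is enough to show that $\theta(H_m)/m\to\theta(G_0)$ for every deterministic sequence $H_m$ for which $\dist_w(f(mG_0),f(H_m))$ is bounded.

The measures $\lambda\,dH_m/m$ have bounded mass on a compact space. Let $\Gamma$ be a weak limit along a subsequence. Writing $e_1,\ldots,e_4$ for the unit vectors, we have
\[
\lambda\,\pi_K(t)=\sum_{l=1}^4(K_l+1)\,\pi_{K+e_l}(t)\quad\text{for all }K\in\mathbb N_0^4 .
\]
Hence $\int\pi_K(t)\,d\Gamma=\int\pi_K(t)\,\lambda\,dG_0$ for every $K$. The functions $\pi_K$ span all polynomials in $t$ multiplied by $e^{-|t|}$, and these are dense among continuous functions on a compact set. So $t$ has the same distribution under $\Gamma$ as under $\lambda\,dG_0$.

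Under that distribution, both arms have positive expected counts almost everywhere, and then $t$ determines the type. Therefore $d\Gamma=\lambda\,dG_0$. Integrating the continuous function $\mu(1)-\mu(0)$ gives $\theta(H_m)/m\to\theta(G_0)$.
\end{proof}

\section*{References}
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Armstrong, T.~B. and M. Koles\'ar (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica} 89.

Cai, T.~T., M.~G. Low and Y. Xia (2013). Adaptive confidence intervals for regression functions under shape constraints. \emph{Annals of Statistics} 41.

Chao, A. (1984). Nonparametric estimation of the number of classes in a population. \emph{Scandinavian Journal of Statistics} 11.

Crump, R.~K., V.~J. Hotz, G.~W. Imbens and O.~A. Mitnik (2009). Dealing with limited overlap in estimation of average treatment effects. \emph{Biometrika} 96.

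D'Amour, A., P. Ding, A. Feller, L. Lei and J. Sekhon (2021). Overlap in observational studies with high-dimensional covariates. \emph{Journal of Econometrics} 221.

Davezies, L., X. D'Haultf{\oe}uille and L. Laage (2021). Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879.

Dobronyi, C., J. Gu and K. Kim (2021). Identification of dynamic panel logit models with fixed effects. arXiv:2104.04590.

Donoho, D.~L. and R.~C. Liu (1991). Geometrizing rates of convergence, II. \emph{Annals of Statistics} 19.

Goldfeld, Z., K. Greenewald, J. Niles-Weed and Y. Polyanskiy (2020). Convergence of smoothed empirical measures with applications to entropy estimation. \emph{IEEE Transactions on Information Theory} 66.

Harris, B. (1959). Determining bounds on integrals with applications to cataloging problems. \emph{Annals of Mathematical Statistics} 30.

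Ignatiadis, N. and S. Wager (2022). Confidence intervals for nonparametric empirical Bayes analysis. \emph{Journal of the American Statistical Association} 117.

Karlin, S. and W.~J. Studden (1966). \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience.

Khan, S. and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78.

Lee, S. and M. Weidner (2021). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243, version of May 2026.

Manski, C.~F. (1990). Nonparametric bounds on treatment effects. \emph{American Economic Review} 80.

Mao, C.~X. and B.~G. Lindsay (2007). Estimating the number of classes. \emph{Annals of Statistics} 35.

Susmann, H., A. McClean and I. D\'iaz (2025). Non-overlap average treatment effect bounds. arXiv:2509.20206.

Tan, J. and V. Syrgkanis (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

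Valiant, G. and P. Valiant (2017). An automatic inequality prover and instance optimal identity testing. \emph{SIAM Journal on Computing} 46.

Zeng, Z., S. Balakrishnan, Y. Han and E.~H. Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

\end{document}
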